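# A knowledge gradient policy for online learning on undirected networks, and the computational price of a physical state

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon online learning with correlated Gaussian beliefs when the decision maker must travel between alternatives on an undirected network. We derive a knowledge gradient policy that looks ahead over one walk and updates its beliefs only polylogarithmically many times. For every such network and every Gaussian prior, its expected opportunity cost, including travel, is within a polylogarithmic factor of that of the Bayes-optimal policy, up to an additive tolerance. Each decision requires solving a deterministic routing problem. The policy runs in polynomial time when the prior precision matrix has nonpositive off-diagonal entries, or when the prior correlation matrix has bounded condition number. Under standard complexity assumptions, a polynomial-time guarantee of this kind is impossible for general Gaussian priors, even with a single switching cost. It is also impossible for episodic problems with random transitions, even with independent beliefs.

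## 1 Introduction

We consider optimal learning problems in which the available measurements depend on where we are. The alternatives are the vertices of a network. In each period we stay in place or pay to cross an edge, and then collect a noisy reward at our location. Our beliefs about the mean rewards are multivariate Gaussian. The decision maker thus has a *physical state* as well as a knowledge state. This structure appears in several settings:

1. *Mobile sensing.* A vehicle samples a spatially correlated field along a road network.
2. *Process adjustment.* A production system can only be moved to a nearby configuration, and each change has a setup cost.
3. *Technology portfolios.* An operator replaces one component at a time, and must run every intermediate portfolio.

Ryzhov, Powell & Frazier (2012) introduced the online knowledge gradient (KG) policy for correlated Gaussian beliefs without a physical state. They presented it as a principle that might reach more complicated problems, and Ryzhov & Powell (2010) applied it to dynamic programs. We ask how far this can go. Can a look-ahead policy stay close to the Bayes-optimal policy, for every prior, when there is a physical state? Can it do so efficiently?

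Index policies cease to be optimal under switching costs, even with independent beliefs (Banks & Sundaram (1994)). For independent beliefs and metric switching costs, Guha & Munagala (2013) approximate the optimal *reward* within a constant factor, which still permits an opportunity cost linear in the horizon. Regret bounds for Gaussian beliefs (Srinivas et al. (2010), Russo & Van Roy (2018)) and for movement costs (Koren et al. (2017), Chen & Al Kontar (2024)) do not compare a policy with the optimal policy for the given prior.

The closest work is on adaptive routing. Gupta et al. (2017) and Navidi et al. (2020) obtain polylogarithmic approximations by repeatedly planning a tour, and Tan et al. (2024) limit the number of rounds. We borrow this idea. Their priors are explicit lists of scenarios, and their ratios depend on the logarithm of the length of the list. Discretizing a Gaussian prior produces exponentially many scenarios, so a different measure of progress is needed. Our policy also draws on the valuation of measurements in batches (Frazier & Powell (2010)) and on variance reduction at plausible maximizers (Bogunovic et al. (2016)).

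Let $M$ be the number of alternatives, $N$ the horizon and $\delta$ an additive tolerance. We prove the following results.

1. On every undirected network, for every Gaussian prior and noise variance, a KG policy over walks is within a factor $O(\log^{11}(MN/\delta))$ of the optimal opportunity cost. It solves $O(\log^9(MN/\delta))$ deterministic routing problems.
2. If the prior precision matrix has nonpositive off-diagonal entries, a factor $O(\log^{15}(MN/\delta))$ is attainable in polynomial time. For a prior whose correlation matrix has condition number $\kappa$, the same holds with an extra factor $\kappa$.
3. For general priors with a single switching cost, no polynomial-time policy attains the factor $2^{\log^{1-\gamma}(MN)}$ for any fixed $\gamma>0$, unless NP has randomized quasi-polynomial algorithms.
4. For $N$ episodes of a known Markov decision process with independent Gaussian beliefs about the rewards, no polynomial-time policy attains the factor $N^{1/3-\gamma}$, unless Clique has a randomized fixed-parameter algorithm.

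We have not optimized the logarithmic exponents, and we report no numerical experiments.

Section 2 gives the model and Section 3 derives the policy. Section 4 compares it with the optimal policy. Section 5 treats computation, and Section 6 gives the impossibility results. All proofs are in the Appendix.

## 2 Mathematical model for learning on a network

The alternatives $1,\dots,M$ are the vertices of a connected undirected graph. Crossing an edge costs $c(x,y)=c(y,x)\ge0$. Staying in place is always allowed, and $c(x,x)=0$. A *walk* $W=(x^1,\dots,x^m)$ begins at a fixed vertex $x^1=o$, and its consecutive vertices are equal or adjacent.

The true values satisfy $\theta\sim\mathcal N(\mu^0,\Sigma^0)$, where $\Sigma^0$ may be singular. In period $n$ we collect and observe $\theta_{x^n}$ plus independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise, with $\sigma_\varepsilon>0$ known. Let $\mathcal F^n$ be generated by the first $n$ observations and any randomization, and write $\mathbb E^n=\mathbb E(\cdot\,|\mathcal F^n)$. A policy chooses $x^n$ using $\mathcal F^{n-1}$.

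With $\theta^*=\max_x\theta_x$, the opportunity cost of a policy $\pi$ is

$$R^\pi=\mathbb E^\pi\Big[\sum_{n=1}^N(\theta^*-\theta_{x^n})+\sum_{n=2}^Nc(x^{n-1},x^n)\Big].\tag{1}$$

The benchmark $N\theta^*$ pays nothing for travel. Minimizing (1) is the same as maximizing expected reward net of travel costs.

For a knowledge state $s=(\mu,\Sigma)$, let $R^*(s)$ be the infimum of (1) when the prior is $s$, always with $N$ periods and starting vertex $o$. We write $R^*=R^*(s^0)$. If $s'$ is the posterior after any experiment begun in state $s$, then

$$\mathbb E R^*(s')\le R^*(s),\tag{2}$$

because a policy may ignore the outcome of the experiment.

In state $s$, define

$$\Delta_x=\mathbb E\theta^*-\mu_x,\qquad r=\min_x\Delta_x,\qquad J(W)=\sum_{n=1}^m\Delta_{x^n}+\sum_{n=2}^mc(x^{n-1},x^n).$$

Thus $J(W)$ is the expected opportunity cost of following $W$. We write $\Delta^n_x$ and $r^n$ for these quantities after $n$ observations. The posterior covariance $\Sigma^W$ after following $W$ is deterministic and depends only on the number of visits to each vertex.

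Let $\sigma_{\max}$ be the largest prior standard deviation. In Sections 3–5 and their proofs we choose units in which all prior standard deviations are at most $1/2$, with equality for the largest unless the prior is deterministic. Fix $\delta\in(0,1/2]$ and set

$$L^2=C_0\log(MN/\delta),\quad \omega=e^{-L^2/4},\quad \chi=\frac{c_0}{L^2},\quad \beta=\frac{\chi}{L^4},\quad \eta=\frac{\chi\beta^2}{L}.\tag{3}$$

Here $c_0$ is a small absolute constant, and $C_0$ is a large absolute constant chosen after $c_0$. The letter $C$ denotes absolute constants that may change from line to line. In Propositions 4.1–4.3 and their proofs, $C$ does not depend on $c_0$ or $C_0$.

## 3 The knowledge gradient policy over walks

### 3.1 Derivation

Suppose first that we stop learning. We should then follow the $N$-period walk that minimizes $J$. This stop-learning (SL) walk is found by a shortest-path recursion, and we call its cost $J^{SL}$.

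The classical knowledge gradient of an experiment is the expected decrease in $r$. This can be negligible for an experiment that only prepares the way for a later one. We therefore replace $r$ by a comparable quantity that responds directly to reductions in variance.

Let $A$ be the least index maximizing $\theta$, and let $p_a=P(A=a)$ in state $s$. Let $\sigma_a$ and $\sigma_{ab}$ be the standard deviations of $\theta_a$ and $\theta_a-\theta_b$. Define

$$t_{ab}=\sqrt{\sigma_a^2+\sigma_b^2},\qquad d_{ab}=\sigma_{ab}\,t_{ab}^{1/L^2}.$$

We have $d_{ab}\le\sigma_{ab}\le1$. Since $t_{ab}\ge\sigma_{ab}/\sqrt2$, we also have $d_{ab}\ge\sigma_{ab}/e$ whenever $\sigma_{ab}\ge\omega$. The factor involving $t_{ab}$ is needed only for the computation in Section 5. Now let

$$\Psi_b=\Delta_b+\frac1L\sum_ap_ad_{ab},\qquad \Psi(s)=\min_b\Psi_b.$$

We call a minimizer $b$ the *reference alternative*. The *knowledge gradient of a walk* is

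$$\nu(W)=\sum_ap_a\,(d_{ab}-d^W_{ab}),\tag{4}$$

where $d^W$ is computed from $\Sigma^W$.

That $\Psi$ is comparable to $r$ follows from a multiplicative form of Gaussian anti-concentration. Its proof uses the monotonicity underlying the inequalities of Chernozhukov et al. (2015).

**Proposition 3.1.** *Let $Y$ be a Gaussian vector with at most $M$ coordinates, with means at most $1$ and standard deviations $v_a\le1$. Then*
$$\mathbb E\max_a(Y_a+v_a/L)^+\le3\,\mathbb E\max_aY_a^++\omega.$$

**Proposition 3.2.** *In every state, $r\le\Psi\le3r+\omega$. If $r\ge\sqrt\omega$, the reference alternative satisfies*
$$\Delta_b\le5r,\qquad \mu_a-\mu_b\le\sigma_{ab}\quad\text{for all }a.\tag{5}$$
*If $s'$ is the state after following a fixed walk that contains $W$, then $\mathbb E\Psi(s')\le\Psi(s)-\nu(W)/L$.*

### 3.2 The decision rule

Call a walk of at most $N$ periods *admissible* if it has exactly $N$ periods or satisfies $\nu(W)\ge\eta r$. The planning problem is

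$$J^*(s)=\min\{J(W):W\text{ admissible}\}.\tag{6}$$

Once $p$ and $r$ are known, this is a deterministic routing problem. It has no branching over future observations.

For $\alpha_1,\alpha_2\ge1$, an *$(\alpha_1,\alpha_2)$-planner* returns a walk with $J(W)\le\alpha_1J^*$ that either has at least $N$ periods or satisfies $\nu(W)\ge\eta r/\alpha_2$. Solving (6) exactly gives a $(1,1)$-planner.

Let $K=\lceil4\alpha_2L^3/\eta\rceil$. In round $k=0,1,\dots,K$, the KG policy starts at $o$ and acts as follows.

1. If $r\le\sqrt\omega$ or $k=K$, it follows the SL walk and finishes.
2. Otherwise it obtains $W$ from the planner. If $W$ has at least $N$ periods, it follows $W$ and finishes.
3. Otherwise it follows $W$, retraces $W$ back to $o$, updates its beliefs, and begins the next round.

The procedure is cut off after $N$ periods.

## 4 Performance of the KG policy

We show that no policy can substantially reduce its opportunity costs until it has paid for an admissible walk. Fix a state $s$ and an arbitrary policy started from $s$. The first result says that poor alternatives remain expensive, whatever is measured.

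**Proposition 4.1.** *With probability at least $3/4$, for all $n\le N$ and all $x$,*
$$\Delta_x\le2L^2\Delta_x^n+CL^2(r+\omega).$$

Now suppose that $r\ge\sqrt\omega$, and let $b$ be any alternative satisfying (5), with $\nu$ defined from this $b$. Let $T+1$ be the first $n$ at which $(x^1,\dots,x^n)$ is admissible. Put

$$Y_a=\theta_a-\theta_b,\qquad v_a=\sigma_{ab},\qquad U_n=\{a:\operatorname{Var}(Y_a|\mathcal F^n)\ge(1-\beta^2)v_a^2\}.$$

The set $U_n$ contains the alternatives whose comparison with $b$ is still almost unlearned. These sets decrease in $n$ and contain $b$. For a set $S\ni b$, write $D_S=\max_{a\in S}Y_a$, and let $D=\max_aY_a$.

For a fixed walk that is not admissible, it is easy to see that the learned alternatives contribute little to $\mathbb ED$. The main step is to show that adaptivity does not change this.

**Proposition 4.2.** $\mathbb E(D-D_{U_T})\le C\chi r$.

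Hence some unlearned alternative is nearly the best. This keeps every alternative from being a safe choice.

**Proposition 4.3.** *With probability at least $3/4$, $r^n\ge r/(12L^2)$ for all $n\le T$.*

Together these results turn the deterministic problem (6) into a lower bound on the optimal policy.

**Proposition 4.4.** *In every state, $J^{SL}\le CL^2\big(R^*(s)+N(r+\omega)\big)$. If $r\ge\sqrt\omega$, then $J^*(s)\le CL^4R^*(s)$.*

We can now state the first main result.

**Theorem 4.1.** *For every undirected network, Gaussian prior, noise variance $\sigma_\varepsilon^2>0$, horizon $N$ and $\delta\in(0,1/2]$, the KG policy with an $(\alpha_1,\alpha_2)$-planner updates its beliefs at most $C\alpha_2\log^9(MN/\delta)$ times and satisfies*
$$R^{KG}\le C\alpha_1\alpha_2\log^{11}(MN/\delta)\,R^*+\delta\sigma_{\max}.$$

With exact planning, the factor does not depend on the diameter of the network, the travel costs, the correlations or the signal-to-noise ratio.

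## 5 Computing the policy

We consider two classes of priors. In both, some alternatives may have known values, and the condition applies to the covariance matrix of the others.

A prior is *attractive* if this matrix is invertible and its inverse has nonpositive off-diagonal entries. Examples are independent priors, exponential covariances on a line, and Gaussian free fields on any graph. That graph need not be related to the travel network, and the correlations may be arbitrarily strong.

A prior is *$\kappa$-conditioned* if its correlation matrix has condition number at most $\kappa$. The power-exponential covariance in the experiments of Ryzhov et al. (2012) is $\kappa$-conditioned with $\kappa$ independent of $M$, although $\kappa$ is very large at long length scales. For attractive priors, the statements below hold with $\kappa=1$.

Create $N$ copies of every vertex, so that a set of copies specifies a number of visits to each alternative. The function $\nu$ need not be submodular on these sets, but it is close to a function that is.

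**Proposition 5.1.** *Suppose that the prior is attractive or $\kappa$-conditioned. In every posterior state there is a monotone submodular function $\hat\nu$ on sets of copies, computable in polynomial time, such that*
$$\frac{\hat\nu}{4\kappa L^2}\le\nu\le11\hat\nu.$$

We use the following result of Calinescu & Zelikovsky (2005), in the form given by Im et al. (2016). Take a metric on $n$ points, a root, a budget $B$, and a nonnegative monotone submodular function. In polynomial time one can find a rooted path of length $O(\log^3n)B$ whose value is at least an absolute constant times that of the best rooted path of length at most $B$.

Running times count arithmetic operations and Gaussian draws.

**Theorem 5.1.** *On every undirected network with an attractive or $\kappa$-conditioned prior, a randomized policy running in time polynomial in $M$, $N$, $1/\delta$ and the input length satisfies*
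$$R^\pi\le C\kappa\log^{15}(MN/\delta)\,R^*+\delta\sigma_{\max}.$$

## 6 Limits of efficient learning with a physical state

### 6.1 General correlated beliefs

Some restriction on the prior is necessary in Theorem 5.1. A switching cost forces us to choose a small set of alternatives whose values explain an unknown quantity. This is a variable selection problem, and our reduction adapts the label cover encodings of Arora et al. (1997) and the hardness idea of Foster et al. (2015).

**Theorem 6.1.** *Fix $\gamma\in(0,1)$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. No policy running in time polynomial in $M$, $N$ and the input length can guarantee*
$$R^\pi\le2^{\log^{1-\gamma}(MN)}(R^*+\sigma_\varepsilon)$$
*for all Gaussian priors. This holds even if the graph is complete, all switches have the same cost, and $\sigma_{\max}\le\sigma_\varepsilon$.*

### 6.2 Random transitions

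Now consider $N$ episodes of a finite Markov decision process with known transition probabilities and three decisions per episode. Each mean reward is either known to be zero, or has an independent $\mathcal N(0,1)$ prior and is observed with unit noise. Opportunity cost is measured against the best policy that knows the mean rewards.

**Theorem 6.2.** *Fix $\gamma\in(0,1/3)$. Assume that no randomized algorithm solves $k$-Clique on $n$ vertices in time $f(k)n^{O(1)}$ for any function $f$. Then no policy running in time polynomial in $N$ and the size of the process can guarantee $R^\pi\le N^{1/3-\gamma}(R^*+1)$ on this class.*

Here the difficulty is to choose, among many almost equally good regions of the state space, a few that suffice. The proof uses hashing to enforce consistent choices, an idea from Marx (2013).

## 7 Conclusion

On undirected networks, Bayes-optimal learning with correlated Gaussian beliefs reduces to a short sequence of deterministic routing problems, up to a polylogarithmic factor and an additive tolerance. These problems can be approximated efficiently for attractive and well-conditioned priors. Under the stated complexity assumptions, efficient guarantees of this strength extend neither to all Gaussian priors nor to random transitions. We leave open the best logarithmic exponents, and the case of directed networks, where a walk cannot be retraced.

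## 8 Appendix: Proofs

We use two tail estimates throughout. First, let $\bar Z$ be the largest absolute value of at most $M$ standard Gaussian variables, with any dependence. Splitting at $\bar Z=L$ shows that, for $C_0$ large,

$$\mathbb E\big[(3+\bar Z)1_E\big]\le\omega/N\qquad\text{whenever }P(E)\le4Me^{-L^2/2}.\tag{7}$$

Second, let $Y$ be a linear function of $\theta$. Under any policy, $\mathbb E^nY$ is a martingale with conditionally Gaussian increments. Their variances sum to $\operatorname{Var}Y-\operatorname{Var}(Y|\mathcal F^n)$. The exponential maximal inequality gives, for each $w\ge0$,

$$P\big(\exists n:\ |\mathbb E^nY-\mathbb EY|>Lw,\ \ \operatorname{Var}Y-\operatorname{Var}(Y|\mathcal F^n)\le w^2\big)\le2e^{-L^2/2}.\tag{8}$$

### 8.1 Proof of Proposition 3.1

Let $u=1/L$, and let $E$ be the event that $|Y_a-\mathbb EY_a|\le Lv_a$ for all $a$. We claim that, for each $y>0$,

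$$P\big(\max_a(Y_a+uv_a)>y,\ E\big)\le3P\big(\max_aY_a>y\big).\tag{9}$$

If a constant coordinate exceeds $y$, this is trivial. Otherwise discard the constant coordinates and put $Z_a=(Y_a-y)/v_a$. Let $B_a$ be the set of vectors whose least maximizing index is $a$.

The vector $h=u\operatorname{Cov}(Z,Z_a)$ has $h_a=u$ and $h_x\le u$ for all $x$. Translation by $h$ therefore maps $B_a\cap\{z_a>-u\}$ into $B_a\cap\{z_a>0\}$. For any Borel set $B$,

$$P(Z\in B+h)=\mathbb E\big[1_B(Z)\,e^{-u(Z_a-\mathbb EZ_a)-u^2/2}\big].$$

On $E$ the exponential is at least $e^{-1-u^2/2}\ge1/3$. Hence

$$P(Z\in B_a,\ Z_a>-u,\ E)\le3P(Z\in B_a,\ Z_a>0).$$

Summing over $a$ gives (9). Now integrate over $y>0$ and apply (7) on the complement of $E$. □

### 8.2 Proof of Proposition 3.2

Clearly $r\le\Delta_b\le\Psi$. If $x$ maximizes $\mu_x$, Proposition 3.1 gives

$$\Psi\le\Psi_x\le\mathbb E(\theta_A-\theta_x+\sigma_{Ax}/L)\le3r+\omega.$$

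This also proves the first part of (5).

We next show that $d_{xa}\le d_{xb}+3\sigma_{ab}$ for all $x$ and $a$. Put $\zeta=1/L^2$. The triangle inequality gives $d_{xa}\le\sigma_{ab}+\sigma_{xb}t_{xa}^\zeta$, which suffices if $\sigma_{xb}=0$. Otherwise $t_{xb}>0$. Since $t_{xa}\le t_{xb}+\sigma_{ab}$, concavity gives

$$t_{xa}^\zeta\le t_{xb}^\zeta(1+\zeta\sigma_{ab}/t_{xb}).$$

The claim follows from $\sigma_{xb}\le\sqrt2\,t_{xb}$. Consequently

$$0\le\Psi_a-\Psi_b\le\mu_b-\mu_a+3\sigma_{ab}/L,$$

which proves the second part of (5).

Finally, the distances in state $s'$ are deterministic and at most $d^W_{ab}$. Both $\Delta_b$ and $p_a$ are martingales. Thus $\mathbb E\Psi(s')\le\mathbb E\Psi_b(s')\le\Psi_b(s)-\nu(W)/L$. □

### 8.3 Proof of Proposition 4.1

In this proof only, let $b$ maximize $\mu_b$. Put $Y_x=\theta_x-\theta_b$, $v_x=\sigma_{xb}$ and $G=\max_x(Y_x+v_x/L)\ge0$. Proposition 3.1 gives $\mathbb EG\le3r+\omega$.

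By Doob's inequality and (8), with probability at least $3/4$ we have, for all $n$ and $x$,

$$\mathbb E^nG\le8(3r+\omega),\qquad|\mathbb E^nY_x-\mathbb EY_x|\le Lv_x.$$

Since $\Delta_x^n\ge-\mathbb E^nY_x\ge v_x/L-\mathbb E^nG$, it follows that

$$\Delta_x=r-\mathbb EY_x\le r+\Delta_x^n+Lv_x\le r+\Delta_x^n+L^2(\Delta_x^n+\mathbb E^nG).\qquad\square$$

### 8.4 Proof of Proposition 4.2

We return to the notation of Section 4. By (5), $\mathbb EY_a\le v_a\le1$. Since $r\ge\sqrt\omega$, we have $L\omega\le\chi r$ for $C_0$ large.

Let $G=\max_a(Y_a+v_a/L)$. Proposition 3.1 and (5) give $\mathbb EG\le16r$. For $S\ni b$, define $D_S(u)=\max_{a\in S}(Y_a+uv_a)\ge0$.

Let $0\le u\le\chi/L$. If $a$ attains $D_S(u)$, then $G\ge(1/L-u)v_a\ge v_a/(2L)$. Therefore, for every outcome and every $S\ni b$,

$$D_S(u)-D_S(-u)\le2uv_a\le4\chi G.\tag{10}$$

*Step 1: a fixed set.* Let $S$ be a possible value of $U_n$ with $n\le T$, and let $W=(x^1,\dots,x^n)$ be a walk producing it. Then $\nu(W)<\eta r$. For $a\notin S$ we have $d_{ab}-d_{ab}^W\ge\beta^2d_{ab}/2$. Treating the alternatives with $v_a<\omega$ separately,

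$$\sum_{a\notin S}p_av_a\le\omega+2e\,\eta r/\beta^2=\omega+2e\chi r/L.$$

Outside an event covered by (7), $D=Y_A\le(L+1)v_A$. With $S$ held fixed and $\theta\sim\mathcal N(\mu,\Sigma)$, we obtain

$$\mathbb E(D-D_S)\le\mathbb E\big[D1_{\{A\notin S\}}\big]\le(L+1)\sum_{a\notin S}p_av_a+\omega\le C\chi r.\tag{11}$$

*Step 2: smoothing.* Let $\psi(z)=z/(1+z)$ and define

$$H_S=\int_0^\infty\psi\Big(\sum_{a\in S,\ v_a>0}\exp\frac{Y_a-y}{L\beta v_a}\Big)\,dy.$$

Alternatives with $v_a=0$ have $Y_a\le0$, so they do not affect $D_S(u)$. Note that $\chi/L=L^3\beta$.

If $0<y<D_S(-\chi/L)$, one exponent is at least $L^2$, and the integrand is at least $1-e^{-L^2}$. If $y>D_S(\chi/L)$, the integrand is at most $M\exp(-L^2-y+D_S(\chi/L))$. The integrand always lies in $[0,1]$. Together with (10), this gives

$$|H_S-D_S|\le5\chi G+\omega\qquad\text{for all }S\ni b.\tag{12}$$

The increments of $H$ are stable. Indeed,

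$$\psi(z+w)-\psi(z)=\frac{w}{(1+z)(1+z+w)}.$$

If $S'\subseteq S$ and each $Y_a$ with $a\in S$ moves by at most $2L\beta v_a$, every summand changes by a factor of at most $e^2$. Hence $H_S-H_{S'}$ changes by a factor of at most $e^6$.

*Step 3: resampling.* We use a hybrid argument in the spirit of O'Donnell et al. (2005). For fixed $S$, let $h(S)=\mathbb EH_S$. The set $U_n$ and the event $\{n\le T\}$ are determined by $x^1,\dots,x^n$, so they are $\mathcal F^{n-1}$-measurable.

Given $\mathcal F^{n-1}$, draw $\xi\sim\mathcal N(0,\Sigma-\Sigma^{n-1})$ independently of $\theta$, and set

$$\theta'=\theta-\mu^{n-1}+\mu+\xi.\tag{13}$$

Conditionally on $\mathcal F^{n-1}$, the vector $\theta'$ has law $\mathcal N(\mu,\Sigma)$. For $a\in U_{n-1}$, the standard deviation of $\xi_a-\xi_b$ is at most $\beta v_a$. By this and (8), outside an event of probability $4Me^{-L^2/2}$,

$$|Y_a'-Y_a|\le2L\beta v_a\qquad\text{for all }a\in U_{n-1}.$$

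By (12), $H_S\le3+\bar Z$ up to the factor $1+5\chi\le2$, where $\bar Z$ is formed from the standardized $Y_a$. Step 2 and (7) therefore give

$$\mathbb E\big[1_{\{n\le T\}}(H_{U_{n-1}}-H_{U_n})\big]\le e^6\,\mathbb E\big[1_{\{n\le T\}}(h(U_{n-1})-h(U_n))\big]+2\omega/N.$$

Both sides telescope when summed over $n$. Since $U_0$ contains all alternatives, (11) and (12) yield

$$\mathbb E(H_{U_0}-H_{U_T})\le e^6\,\mathbb E\big(h(U_0)-h(U_T)\big)+2\omega\le C\chi r.$$

The bound (12) holds for all sets simultaneously, so it applies to the random set $U_T$. This completes the proof. □

### 8.5 Proof of Proposition 4.3

Apply Doob's inequality to the conditional expectations of $D-D_{U_T}+\chi G$, and use (8). With probability at least $3/4$, the following hold for all $n\le T$:

$$\mathbb E^n(D-D_{U_n})\le C\chi r,\qquad\mathbb E^nG\le Cr,\qquad|\mathbb E^nY_a-\mathbb EY_a|\le L\beta v_a\ \ (a\in U_n).\tag{14}$$

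Fix $n\le T$ and a history satisfying (14). Write $S=U_n$ and $\bar Y_a=\mathbb E^nY_a$.

Construct $\theta'$ as in (13), now at time $n$. Outside an event of conditional probability $2Me^{-L^2/2}$, we have $D_S\ge D'_S(-2L\beta)$. By (7), (10) and (11),

$$\mathbb E^nD_S\ge\Delta_b-C\chi r.$$

Let $B\in S$ be the least index attaining $D_S$. Since $Y_B\ge0$, we have $v_B\le LG$. Also $\mathbb EY_a\le\max_x\mu_x-\mu_b=\Delta_b-r$ for every $a$. Thus (14) gives $\bar Y_B\le\Delta_b-r+L^2\beta G$, and so

$$\mathbb E^n(Y_B-\bar Y_B)\ge r-C\chi r.\tag{15}$$

Let $x$ maximize $\mu^n_x$, and let $\tilde v_a$ be the conditional standard deviation of $\theta_a-\theta_x$. The variable $Y_x-\bar Y_x$ has conditional mean zero. For each $a$, the difference $(Y_a-\bar Y_a)-(Y_x-\bar Y_x)$ is conditionally centered Gaussian with standard deviation $\tilde v_a$. By (7), the left side of (15) is therefore at most $L\,\mathbb E^n\tilde v_B+\omega$. For $c_0$ small, we conclude that $\mathbb E^n\tilde v_B\ge r/(2L)$.

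Finally, apply Proposition 3.1 to the posterior. Using $\theta_x\le\theta^*$,

$$3r^n+\omega\ge\mathbb E^n(\theta_B-\theta_x+\tilde v_B/L)\ge-\mathbb E^n(D-D_S)+\frac r{2L^2}\ge\Big(\frac12-Cc_0\Big)\frac r{L^2}.$$

Choosing $c_0$ small proves the result. □

### 8.6 Proof of Proposition 4.4

For any policy $\pi$, we have $R^\pi=\mathbb EQ$, where

$$Q=\sum_{n=1}^N\Delta_{x^n}^{n-1}+\sum_{n=2}^Nc(x^{n-1},x^n)$$

is a sum of nonnegative terms. On the event of Proposition 4.1,

$$J^{SL}\le J(x^1,\dots,x^N)\le2L^2Q+CL^2N(r+\omega).$$

This event has probability at least $3/4$, so $J^{SL}\le CL^2(R^\pi+N(r+\omega))$.

If $r\ge\sqrt\omega$, the events of Propositions 4.1 and 4.3 hold together with probability at least $1/2$. On their intersection, $\Delta_x\le CL^4\Delta_x^n$ for all $x$ and all $n\le T$. The walk $(x^1,\dots,x^{T+1})$ is admissible, so $J^*\le CL^4Q$ there. Hence $J^*\le CL^4R^\pi$. Taking the infimum over $\pi$ proves both claims. □

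### 8.7 Proof of Theorem 4.1

All terms of (1) are nonnegative, and the procedure lasts at least $N$ periods. We may therefore bound its cost without the cutoff.

Let $s_k$ be the state at the start of round $k$, frozen once the policy finishes. Let $I_k$ indicate that round $k$ begins. By (2), $\mathbb ER^*(s_k)\le R^*$.

Whenever another round follows, $r\ge\sqrt\omega$, and so $\nu(W)\ge\eta r/\alpha_2\ge\eta\Psi/(4\alpha_2)$. Proposition 3.2 gives

$$\mathbb E[I_{k+1}\Psi(s_{k+1})]\le\Big(1-\frac\eta{4\alpha_2L}\Big)\mathbb E[I_k\Psi(s_k)].$$

Since $r\le L$ and $\Psi(s_0)\le4L$, the choice of $K$ yields $\mathbb E[I_Kr(s_K)]\le4Le^{-L^2}\le\sqrt\omega$.

By symmetry of $c$, following $W$ and retracing it has conditional expected cost at most $2J(W)$. By Proposition 4.4, this is at most $C\alpha_1L^4R^*(s_k)$. The SL walk in the first case of the rule is used at most once, and only if $r\le\sqrt\omega$ or $k=K$. Applying Proposition 4.4 to it and summing over rounds,

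$$R^{KG}\le C\alpha_1L^4(K+1)R^*+CL^2N\sqrt\omega.$$

By (3), $K=O(\alpha_2L^{18})$. The last term is at most $\delta/4$ for $C_0$ large. Restoring the original units gives the theorem. (For a deterministic prior, the policy follows the SL walk, which is optimal.) □

### 8.8 Proof of Proposition 5.1

Let $\rho_a$, $\rho_{ab}$ and $\rho^t_{ab}$ be the fractions by which the measurements reduce $\sigma_a^2$, $\sigma_{ab}^2$ and $t_{ab}^2$. Terms with $d_{ab}=0$ are omitted throughout. Since

$$d^W_{ab}/d_{ab}=(1-\rho_{ab})^{1/2}(1-\rho^t_{ab})^{1/(2L^2)},$$

we have

$$\frac{\rho_{ab}+\rho^t_{ab}}{4L^2}\le1-\frac{d^W_{ab}}{d_{ab}}\le\rho_{ab}+\rho^t_{ab}.\tag{16}$$

Making $n_x$ visits to $x$ adds $\lambda_x=n_x/\sigma_\varepsilon^2$ to a diagonal entry of the precision matrix. For linear functions $Y,Y'$ of $\theta$,

$$\frac{\partial}{\partial\lambda_x}\operatorname{Cov}(Y,Y')=-\operatorname{Cov}(Y,\theta_x)\operatorname{Cov}(\theta_x,Y').\tag{17}$$

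*Attractive priors.* Every posterior is attractive, and so its covariance has nonnegative entries. By (17), these entries decrease in $\lambda$. Thus $-\partial\Sigma_{aa}/\partial\lambda_x=\Sigma_{ax}^2$ decreases in $\lambda$, and each variance reduction is monotone submodular. This property is known; see Friedland & Gaubert (2013) and Ma et al. (2013). It follows that

$$\hat\nu=\sum_ap_ad_{ab}\rho^t_{ab}$$

is monotone submodular. By (16), it remains to show that $\rho_{ab}\le10\rho^t_{ab}$.

Suppose first that one of $\sigma_a,\sigma_b$ is at least twice the other. Then $\sigma_{ab}^2\ge t_{ab}^2/5$. Because $\Sigma-\Sigma^W\succeq0$, the reduction in $\sigma_{ab}^2$ is at most twice the reduction in $t_{ab}^2$. The claim follows in this case.

Otherwise both variances are at least $t_{ab}^2/5$, so $\rho_a+\rho_b\le5\rho^t_{ab}$. The coefficients $w_a,w_b$ in the regression of any $\theta_x$ on $(\theta_a,\theta_b)$ are nonnegative. Indeed, if $P$ is the precision matrix and $O$ indexes the other uncertain alternatives, the coefficient matrix is $-P_{OO}^{-1}P_{O,\{a,b\}}$, and $P_{OO}^{-1}$ has nonnegative entries. Therefore

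$$\frac{|\operatorname{Cov}(\theta_x,\theta_a-\theta_b)|}{\sigma_{ab}}\le w_a\sigma_a+w_b\sigma_b\le\frac{\Sigma_{xa}}{\sigma_a}+\frac{\Sigma_{xb}}{\sigma_b}.$$

Squaring and using (17), we find that $\log\sigma_{ab}^2$ decreases at most twice as fast as $\log\sigma_a^2+\log\sigma_b^2$. Integrating along the segment from $0$ to $\lambda$ gives

$$1-\rho_{ab}\ge(1-\rho_a)^2(1-\rho_b)^2.$$

Hence $\rho_{ab}\le2(\rho_a+\rho_b)\le10\rho^t_{ab}$.

*Conditioned priors.* There is a diagonal matrix $\Gamma$ with $\Gamma\preceq\Sigma\preceq\kappa\Gamma$. This persists under measurement, with $\Gamma$ replaced by $(\Gamma^{-1}+\operatorname{diag}\lambda)^{-1}$.

Let $S$ be the set of visited uncertain alternatives. The variance of a linear function $Y$ falls by

$$z^T\big(\Sigma_{SS}+\operatorname{diag}(1/\lambda_x)\big)^{-1}z,\qquad z_x=\operatorname{Cov}(Y,\theta_x).$$

This lies between $1/\kappa$ and $1$ times $\sum_{x\in S}z_x^2/(\Gamma_{xx}+1/\lambda_x)$, which is a sum of increasing concave functions of the visit counts. Substitute this expression for each variance reduction in $\sum_ap_ad_{ab}(\rho_{ab}+\rho^t_{ab})$, and call the result $\hat\nu$. Then (16) finishes the proof. □

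### 8.9 Proof of Theorem 5.1

The first period alone shows that $R^*\ge r$. If $\kappa>N$, the SL walk therefore satisfies the theorem, by Proposition 4.4. Assume $\kappa\le N$, and suppose for now that $p$ and $r$ are known exactly.

Give a step from $x$ to $y$, including a stay, the length $c(x,y)+(\Delta_x+\Delta_y)/2$. Define the distance between two distinct copies as the least total length of one or more steps joining their vertices. This is a metric on $MN$ points. Its root is a copy of $o$.

A walk $W$ of at most $N$ periods gives a rooted path of length at most $J(W)$, using a new copy at each visit. Conversely, a rooted path of length $\ell$ expands into a walk with at least the specified visits. That walk has at most $M^2N$ periods and costs at most $\Delta_o+2\ell$.

Run the algorithm quoted in Section 5 on $\hat\nu$ with budgets $B=2^i\Delta_o\le J^{SL}$, for $i\ge0$. Suppose some walk of at most $N$ periods has $J(W)\le B$ and $\nu(W)\ge\eta r$. Then the output has $\hat\nu\ge c_1\eta r$, for an absolute constant $c_1>0$.

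Return the walk from the smallest budget whose output passes this test. If none passes, return the SL walk. Since $\Delta_o\le J^*\le J^{SL}$, the budget used in the first case is at most $2J^*$. In the second case, $J^{SL}\le2J^*$. By Proposition 5.1, we have a planner with $\alpha_1=O(L^6)$ and $\alpha_2=O(\kappa L^2)$. Theorem 4.1 now gives the factor $O(\kappa L^{30})$.

It remains to estimate $p$ and $r$. In each round, polynomially many posterior draws give a probability vector $\hat p$ and a number $\hat r\in[0,L]$ with

$$\|\hat p-p\|_1\le\omega,\qquad|\hat r-r|\le\omega,$$

except with probability $\omega$. Here we use that $1/\omega$ is polynomial in $MN/\delta$, and that $\theta^*$ is sub-Gaussian with parameter at most $1/2$. We use these estimates throughout, and stop learning when $\hat r\le2\sqrt\omega$.

When the estimates are accurate and the policy continues, $r\ge\sqrt\omega$. Costs are then correct within a factor $2$. Values of $\nu$ are correct within $\omega$, which is negligible beside $\eta r/\alpha_2$. The chosen reference has $\Psi_b\le\Psi+2\omega$. It also satisfies (5), since the proof of the second inequality there works for any probability vector. Thus only the constants change in Section 8.7.

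When the estimates fail, the conditional expected cost of the round is at most a fixed polynomial in $M,N,L$ times $J^{SL}+1$. By Proposition 4.4, the same holds with $R^*(s)+1$ in place of $J^{SL}+1$. Moreover, $\Psi$ still cannot increase in expectation. For $C_0$ large, all such failures together add at most $R^*+\delta/4$. □

### 8.10 Proof of Theorem 6.1

A label cover instance is a bipartite graph on $k$ vertices. Each edge $e=(u,v)$ carries a map $\phi_e$ from the labels of $u$ to the labels of $v$. A set of vertex-label pairs is a *cover* if, for each edge $e=(u,v)$, it contains both $(u,i)$ and $(v,\phi_e(i))$ for some $i$. Let $n$ be the size of the instance, so that it bounds the numbers of edges and of pairs.

Fix $\gamma'\in(0,\gamma)$ and put $g=2^{\log^{1-\gamma'}n}$. Under our assumption, no randomized polynomial-time algorithm distinguishes the following two cases (Raz (1998); see Kortsarz (2001)):

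- some cover has one label per vertex;
- every cover has more than $gk$ pairs.

*Construction.* Take independent standard Gaussian variables $z_e$ and $z_{e,j}$, where $j$ ranges over the labels of the right endpoint of $e$. Put $y=\sum_ez_e$. Each vertex-label pair is an *auxiliary* alternative, with

$$\theta_{(u,i)}=-n+\sum_{e\ni u}\big(z_e+z_{e,\phi_e(i)}\big),\qquad\theta_{(v,j)}=-n-\sum_{e\ni v}z_{e,j}.$$

Each $a\in[-n,n]\cap n^{-2}\mathbb Z$ is a *main* alternative, with

$$\theta_a=\tau(ay-a^2/2),\qquad\tau=n^{-9}.$$

We start at $a=0$. Set $N=n^{18}$ and $\sigma_\varepsilon^2=2n$, and let every switch cost $n^6$. All prior variances are at most $2n$.

Except with probability $e^{-\Omega(n)}$, every auxiliary value is below $-1$. The exceptional event contributes $o(1)$ to all expected costs below. Off this event,

$$\theta^*-\theta_a=\tfrac\tau2\big((y-a)^2-q^2\big),$$

where $q$ is the distance from $y$ to the grid. For large $n$, $\mathbb Eq^2\le n^{-4}$.

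*First case.* The values of the $k$ pairs in the cover sum to $y-kn$. Measure each of them $n^5$ times. This costs $O(kn^6)$, including switches, and estimates $y$ with mean squared error at most $2n^{-3}$. Then stay at the grid point nearest to the estimate, at a further cost of $O(N\tau n^{-3})$. Thus $R^*=O(kn^6)$.

*Second case.* Suppose that the set $S$ of measured pairs fails to cover $e=(u,v)$. In $z$-space, define a vector $w$ with $w_e=1$, with $w_{e,j}=-1$ whenever $j=\phi_e(i)$ for some $(u,i)\in S$, and with zeros elsewhere.

This vector is orthogonal to the coefficient vector of every pair in $S$. It has inner product $1$ with the coefficient vector of $y$, and $\|w\|^2\le2n$. Even exact knowledge of the values in $S$ therefore leaves $y$ with precision at most $2n$. Measurements of main alternatives add at most $N\tau^2n^2/(2n)=n/2$ to this precision. Hence the posterior variance of $y$ is at least $1/(3n)$ until $S$ becomes a cover.

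If a policy measures a cover with probability at least $1/2$, its expected switching cost is at least $gkn^6/2$. Otherwise, each period has expected opportunity cost at least

$$\frac12\cdot\frac{\tau}{6n}-\frac{\tau}{2n^4}-e^{-\Omega(n)}\ge\frac\tau{13n},$$

for a total of at least $n^8/13$. Since $g,k\le n$, every policy has $R^\pi=\Omega(gkn^6)$.

Finally, $\log(MN)=O(\log n)$, so the factor in the theorem is $o(g)$. The cost of a policy has polynomially bounded variance, and can be estimated within $n^6$ by polynomially many simulations. A policy with the stated guarantee would thus distinguish the two cases. □

### 8.11 Proof of Theorem 6.2

We reduce from the equivalent multicolored form of $k$-Clique. The $n$ vertices are partitioned into $V_1,\dots,V_k$, and we seek a clique with one vertex in each part. Let

$$g=\lceil(k\log n)^{C_\gamma}\rceil,\qquad m=g^2,\qquad N=g^3,\qquad q=4g^2,$$

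where $C_\gamma$ is a large constant depending on $\gamma$.

Each vertex has a *block* of $m$ terminal states. There is also a default block of $2N$ terminal states. At a terminal state we either pass, for reward zero, or play, for a reward whose mean $\theta$ has its own independent $\mathcal N(0,1)$ prior. An episode runs as follows.

1. We are shown a random hash function $h$ from the vertices to $\{1,\dots,q\}$, and choose $(j_1,\dots,j_k)\in\{1,\dots,q\}^k$. The function is drawn from a family of size $O(n^2)$ in which any two vertices collide with probability at most $1/q$ (Carter & Wegman (1979)).
2. We are shown a uniformly random pair $i<i'$. We choose either the default block, or an edge $(u,v)\in V_i\times V_{i'}$ with $h(u)=j_i$ and $h(v)=j_{i'}$. An edge leads to the block of a uniformly random endpoint.
3. We reach a uniformly random terminal state of the block, and pass or play.

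The process has size $n^{O(1)}(k\log n)^{O(kC_\gamma)}$, which is at most $f(k)n^{O(1)}$ for some function $f$.

*If there is no clique.* Before an episode, call a block *open* if at least half of its states have been visited. At most $2N/m=2g$ vertex blocks are open, and the default block never is. With probability at least $1/2$, the function $h$ is injective on the open vertices.

In that event, the first decision is consistent with at most one open vertex in each part. Since these vertices do not form a multicolored clique, some pair $i<i'$ has no available edge with two open endpoints. The episode therefore ends at an unvisited terminal state with probability at least

$$\frac12\cdot\frac2{k^2}\cdot\frac12\cdot\frac12=\frac1{4k^2}.$$

At such a state, either action loses $\mathbb E\theta^+=(2\pi)^{-1/2}$ in expectation. A decision maker who knew the means could follow the same route and avoid this loss, while doing at least as well at every other terminal state. Hence every policy has $R^\pi\ge N/(11k^2)$.

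*If there is a clique.* The average of $\theta^+$ over any block is an $m^{-1/2}$-Lipschitz function of standard Gaussian variables. Knowing the means thus yields an expected reward per episode of at most

$$\mathbb E\theta^++\sqrt{2\log(n+1)/m}.$$

Consider the policy that always declares the hash values of the clique and chooses its edges. It reaches only $km$ terminal states, independently of $\theta$. At each of them it plays until the sum of its $j$ rewards there falls below $-\sqrt{6j\log N}$, and passes from then on.

Except with probability $2N^{-2}$, all partial sums of the noise at a given state lie within $\pm\sqrt{6j\log N}$. In that case a positive $\theta$ is never abandoned, and a negative $\theta$ is played at most $1+24\log N/\theta^2$ times. The expected loss per state is therefore at most

$$\mathbb E\big[\,|\theta|\min\{N,\ 1+24\log N/\theta^2\}\big]+2/N=O(\log^2N).$$

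It follows that $R^*\le Cg^2\big(k\log^2g+\sqrt{\log n}\big)$.

Since $N^{1/3-\gamma}=g^{1-3\gamma}$, a policy with the stated guarantee would have $R^\pi\le N/(30k^2)$ in this case, once $C_\gamma$ is large. We can estimate $R^\pi$ within $N/(100k^2)$ by simulation, computing the benchmark by backward induction. This would decide $k$-Clique in randomized time $f(k)n^{O(1)}$, contrary to the assumption. □
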